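# Comparing Population Means under Local Differential Privacy: A Short Proof of Significance and Power

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally private A/B test compares two population means without seeing any user's exact data. Ding, Nori, Li, and Allen (2018) collect one randomized bit per user, run a $t$-test on the bits, and bound its significance and power. Their proof analyzes two different rejection rules and applies McDiarmid's inequality twice. We give a shorter proof that analyzes a single rule and assumes no concentration inequality. It rests on the bound $x(1-x)\le 1/4$, which controls both the tail of the test statistic and the data-dependent rejection threshold. The exponential power bound, previously derived for an auxiliary test, is thereby proved for the $t$-test itself.

## Introduction

A/B testing decides from samples whether a treatment has changed a population mean. When the samples are sensitive, *local differential privacy* (LDP) lets each user randomize her data before releasing it (Warner 1965; Duchi, Jordan, and Wainwright 2013). The experimenter then needs to know how often a test on the noisy data errs, and how many users to recruit.

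Ding et al. (2018) answer both questions for their *transformation-based LDP test*. Their main result, Theorem 3 of that paper, gives the significance level, an exponential lower bound on the power, two power bounds under the Normal approximation, and a sample-size formula.

**Challenges and our contributions.** The difficulty is that a $t$-test compares a difference of means with a *random* threshold. The original proof avoids this by introducing a second test with a fixed threshold. It calibrates that test with McDiarmid's inequality, bounds its power with the same inequality, and then analyzes the $t$-test separately under the Normal approximation. The second test is described as weaker, but the two are not compared.

We observe that the random threshold is small enough *on every outcome*. The $t$-test can therefore fail to reject only if one weighted sum of bits falls in its lower tail, and that tail is bounded by differentiating one function twice. There is no second test to construct or calibrate, and no bounded-differences theorem is needed. All null values $d_0$ are treated at once, and the populations need not have densities. The original proof is not long, so the saving is modest, and it comes from this reduction rather than from a new inequality.

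We keep every constant in the theorem. In two places its printed wording must be read as in its original proof: the level of the $t$-test is subject to the Normal approximation, and *both* samples must be large. We show by examples that the theorem is false otherwise. We also give extensions, not used in the main proof, that justify the approximation, cover Student's quantiles, and make the level exact.

**Related work.** The closest argument is that of Ding et al. (2018), and we know of no later proof of their theorem. The reduction to Bernoulli samples and the calculation under the Normal approximation are theirs. So is the worst-case bound on the sample variance, which they use only for an approximate power bound. Our tail calculation is the Bernoulli case of the argument of Hoeffding (1963), written out in full.

The one-bit mechanism is due to Ding, Kulkarni, and Yekhanin (2017), who bound its estimation error by Hoeffding's inequality. Waudby-Smith, Wu, and Ramdas (2023) generalize it and obtain Hoeffding-type confidence sets and sequential A/B tests. Gaboardi, Rogers, and Sheffet (2019) study LDP $Z$-tests.

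Without privacy, Gossner and Schlag (2013) give exact tests with type-II error bounds for bounded outcomes. Calibrating a two-binomial statistic against the worst null distribution, as our last extension does, follows Suissa and Shuster (1985).

## Preliminaries

Populations $\mathbf A$ and $\mathbf B$ are distributions of counters in $[0,m]$, with means $\mu_{\mathbf A}$ and $\mu_{\mathbf B}$. We draw $n_A$ and $n_B$ counters from them, all independently, and write $N=\min(n_A,n_B)\ge2$. The standard Normal CDF is denoted by $F$.

**Hypothesis testing.** Fix $d_0\in[-m,m]$ and $\alpha\in(0,1)$, and let $\theta=\mu_{\mathbf A}-\mu_{\mathbf B}-d_0$. We test $H_0:\theta=0$ against $H_1:\theta>0$. The rejection probability $P(\theta)$ is the *type-I error* when $\theta=0$ and the *power* when $\theta>0$.

**Building block: one-bit collection.** For $\varepsilon>0$, put $r=(e^\varepsilon-1)/(e^\varepsilon+1)$. A user holding $x$ independently reports a bit $\mathfrak M_{\varepsilon,m}(x)$ with

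$$\Pr[\mathfrak M_{\varepsilon,m}(x)=1]=\frac1{e^\varepsilon+1}+\frac{rx}{m}.\tag{1}$$

Each output has probability between $1/(e^\varepsilon+1)$ and $e^\varepsilon/(e^\varepsilon+1)$. Changing $x$ thus changes that probability by a factor of at most $e^\varepsilon$, which is the definition of $\varepsilon$-LDP.

## Transformation-based LDP Test

Let $\hat p_A$ and $\hat p_B$ be the fractions of ones reported in the two samples. Welch's statistic on the bits is $z/\hat\sigma$, where

$$z=\hat p_A-\hat p_B-\frac{rd_0}{m},\qquad \hat\sigma^2=\frac{\hat p_A(1-\hat p_A)}{n_A-1}+\frac{\hat p_B(1-\hat p_B)}{n_B-1}.\tag{2}$$

> **Algorithm 1:** $\mathfrak T^{\sf bin}_\varepsilon$ (Ding et al. 2018)
>
> 1. Collect one bit from every sampled user according to (1).
> 2. Compute $z$ and $\hat\sigma$ from (2).
> 3. Reject $H_0$ if $z>c\,\hat\sigma$, and accept it otherwise.

As in the original proof, the critical value is $c=F^{-1}(1-\alpha)$. Also as in that proof, the *Normal approximation* is the hypothesis that $\hat\sigma$ may be treated as a constant and $(z-\mathbf E[z])/\hat\sigma$ as standard Normal. Propositions 1 and 2 below dispense with these two conventions.

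**Theorem 1** (Theorem 3 of Ding et al. 2018). *Let $p_\theta=r\theta/m$.*

*i) For $\theta>0$, the power of $\mathfrak T^{\sf bin}_\varepsilon$ satisfies*

$$P(\theta)\ge1-\exp\left(-\left[p_\theta\sqrt{\frac{2n_An_B}{n_A+n_B}}-\sqrt{\ln\frac1\alpha}\,\right]^2\right),\tag{3}$$

*provided the square bracket is nonnegative and $N\ge\log_2(1/\alpha)$. Both conditions hold once $N\ge6p_\theta^{-2}\ln(1/\alpha)$. For $\varepsilon=O(1)$, this reads $N=\Omega\big(\frac{m^2}{\theta^2\varepsilon^2}\ln\frac1\alpha\big)$.*

*ii) Under the Normal approximation, the type-I error is at most $\alpha$, and for $\theta>0$,*

$$P(\theta)\ge1-F\left(F^{-1}(1-\alpha)-\frac{p_\theta}{\hat\sigma}\right)\tag{4}$$

$$\ge1-F\left(F^{-1}(1-\alpha)-p_\theta\sqrt{\frac{4(n_A-1)(n_B-1)}{n_A+n_B-2}}\right).\tag{5}$$

*Consequently, samples of equal size $n$ give power at least $1-\beta$ when*

$$n\ge\frac{\big(F^{-1}(1-\alpha)-F^{-1}(\beta)\big)^2}{2p_\theta^2}+1.\tag{6}$$

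**Proof:** Put

$$\tau^2=\frac1{4n_A}+\frac1{4n_B},\qquad\bar\sigma^2=\frac1{4(n_A-1)}+\frac1{4(n_B-1)},\qquad u=\sqrt{2\ln\frac1\alpha}.$$

Since (1) is affine in $x$, we have $\mathbf E[z]=p_\theta$. Since $x(1-x)\le1/4$, we always have $\hat\sigma\le\bar\sigma$.

*The tail.* Let $\varphi(\lambda)=\ln\mathbf E[e^{\lambda(z-p_\theta)}]$. By independence, $\varphi$ is a linear function plus one term $\ln(1-p+pe^{\lambda w})$ for each bit. Here $p$ is the bit's mean and $w\in\{1/n_A,-1/n_B\}$ is its weight in $z$. This term has second derivative $w^2q(1-q)\le w^2/4$, where $q=pe^{\lambda w}/(1-p+pe^{\lambda w})$. Hence $\varphi''\le\tau^2$, and $\varphi(0)=\varphi'(0)=0$ gives $\varphi(\lambda)\le\lambda^2\tau^2/2$. Markov's inequality with $\lambda=\pm x/\tau$ yields, for either sign,

$$\Pr[\pm(z-p_\theta)\ge x\tau]\le e^{-x^2/2}\qquad(x\ge0).\tag{7}$$

*The threshold.* If $N\ge\log_2(1/\alpha)$, then on every outcome

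$$c\,\hat\sigma\le u\tau.\tag{8}$$

This is clear for $c\le0$. For $c>0$, we have $\alpha=\int_0^\infty F'(c+y)\,dy\le\frac12e^{-c^2/2}$. So $c^2\le u^2-2\ln2\le u^2(1-1/N)$, while $\bar\sigma^2\le\tau^2/(1-1/N)$.

*Part i).* By (8), acceptance forces $z\le u\tau$. The lower tail in (7) with $x=p_\theta/\tau-u$ is now exactly (3), because $x/\sqrt2$ is the square bracket. The sufficient condition on $N$ follows from $p_\theta<2$ and $2n_An_B/(n_A+n_B)\ge N$.

*Part ii).* The test rejects when $(z-p_\theta)/\hat\sigma>c-p_\theta/\hat\sigma$. Under the approximation, this has probability $1-F(c-p_\theta/\hat\sigma)$, which is $\alpha$ for $\theta=0$ and is (4) for $\theta>0$. Replacing $\hat\sigma$ by $\bar\sigma$ gives (5). Finally, (6) gives $p_\theta/\bar\sigma=p_\theta\sqrt{2(n-1)}\ge c-F^{-1}(\beta)$, so (5) is at least $1-\beta$. ∎

**How to use Theorem 1.** For $\alpha\le1/2$, we can skip (8) and apply (7) directly to the event $z\le c\bar\sigma$. With no approximation, equal samples then have power at least $1-\beta$ when

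$$n\ge\frac{\big(F^{-1}(1-\alpha)+\sqrt{2\ln(1/\beta)}\big)^2}{2p_\theta^2}+1.$$

For $\alpha=0.05$ and $\beta=0.2$, this is about $5.9/p_\theta^2$ users per sample. Bound (3) asks for about $9.0/p_\theta^2$, and the approximate formula (6) for about $3.1/p_\theta^2$.

**About the original wording.** Both examples below take $\alpha=0.05$, $d_0=0$, and $\mu_{\mathbf B}=m/2$.

First, the printed size condition is on $n_A+n_B$, although the original derivation uses nonnegativity of the bracket. A condition on the sum is not enough. If $n_B=2$, both bits from $\mathbf B$ equal 1 with probability $1/4$, so $P(\theta)\le3/4$ however large $n_A$ and $\varepsilon$ are. Yet the right side of (3) tends to $0.95$ as $\theta\to0$. Taking $n_A=2$ and letting $\varepsilon$ grow shows that the $\Omega$-form also needs bounded $\varepsilon$.

Second, the level of Algorithm 1 is not exact. Let $\theta=0$ and $n_A=n_B=10$, so that $10z+10$ is Binomial$(20,1/2)$. From (2), $\hat\sigma^2\le(1-z^2)/18$, so $z\ge0.4$ implies $z>1.85\,\hat\sigma$. The Normal critical value is below $1.85$, and so is Student's for at least 9 degrees of freedom. With either one, the type-I error is at least $\Pr[z\ge0.4]=60460/2^{20}>0.057$.

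### Extensions for Other Critical Values

We first show that the error of the Normal approximation vanishes, even if $\theta$ shrinks as the samples grow.

**Proposition 1.** *Fix $\varepsilon$ and take any sequence of instances with $\theta\ge0$ and $N\to\infty$. Suppose the critical value, possibly data-dependent, converges in probability to a constant $c_\infty$. Then*

$$P(\theta)-\big(1-F(c_\infty-p_\theta/\hat\sigma)\big)\to0$$

*in probability, and $P(\theta)\ge1-F(c_\infty-p_\theta/\bar\sigma)-o(1)$.*

Welch's test takes $c$ to be Student's upper $\alpha$-quantile with a data-dependent number $\nu\ge N-1$ of degrees of freedom. (Its threshold is $0$ if $\hat\sigma=0$.) This $c$ tends to $F^{-1}(1-\alpha)$, so Proposition 1 gives part ii) for it in the limit. Part i) carries over without approximation.

**Proposition 2.** *For Welch's test and $\theta>0$, bound (3) holds in each of the following cases:*

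*a) the bracket is nonnegative and $N\ge\ln\frac e{2\alpha}\cdot\log_2\frac1\alpha$, which means $N\ge15$ for $\alpha=0.05$;*

*b) $N\ge Cp_\theta^{-2}\ln(1/\alpha)$, where $C$ is an absolute constant.*

Both propositions are proved in the appendix.

An exact level comes from the other sign in (7). Taking $\theta=0$ and $x=u$ shows that rejecting when $z>u\tau$ has type-I error at most $\alpha$. This is the auxiliary test of Ding et al. (2018), and the lower tail gives (3) for it whenever the bracket is nonnegative. Thus (7) also recovers their finite-sample result in full.

One rule can have all the guarantees together. Let $T(c)=\min(c\hat\sigma,u\tau)$ if $\hat\sigma>0$, and $T(c)=u\tau$ otherwise.

**Theorem 2.** *There is a least $c^*\ge F^{-1}(1-\alpha)$ for which rejecting when $z>T(c^*)$ has type-I error at most $\alpha$ under every null pair of populations. This rule satisfies (3) whenever the bracket is nonnegative. It satisfies (4)–(6) in the limiting sense of Proposition 1.*

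**Proof:** There are finitely many outcomes, so $T(c)\equiv u\tau$ for large $c$, and the level is then at most $\alpha$. The rejection region is a right-continuous, nonincreasing step function of $c$, so $c^*$ exists. Since $T(c^*)\le u\tau$, (7) gives (3).

The proof of (8) shows that $F^{-1}(1-\alpha)<u$. Fix $c'$ strictly between them. For large $N$ and all $c\le c'$, we have $T(c)=c\hat\sigma$ unless $\hat\sigma=0$, an event of vanishing probability. Proposition 1 applies to every sequence of nulls, so the worst-case type-I error at $c'$ tends to $1-F(c')<\alpha$. Hence $c^*\le c'$ eventually. Thus $c^*\to F^{-1}(1-\alpha)$, and Proposition 1 applies to $c^*$. ∎

## Conclusion

The guarantees of the transformation-based LDP test follow from one tail bound on a sum of bits and one deterministic bound on the rejection threshold. Both come from the fact that a bit has variance at most $1/4$. Working with the $t$-test directly removes the auxiliary test from the proof and gives a smaller rigorous sample size.

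## References

Ding, B.; Kulkarni, J.; and Yekhanin, S. 2017. Collecting telemetry data privately. In *NIPS*. arXiv:1712.01524.

Ding, B.; Nori, H.; Li, P.; and Allen, J. 2018. Comparing population means under local differential privacy: with significance and power. In *AAAI*. arXiv:1803.09027.

Duchi, J. C.; Jordan, M. I.; and Wainwright, M. J. 2013. Local privacy and statistical minimax rates. In *FOCS*.

Gaboardi, M.; Rogers, R.; and Sheffet, O. 2019. Locally private mean estimation: Z-test and tight confidence intervals. In *AISTATS*. arXiv:1810.08054.

Gossner, O., and Schlag, K. H. 2013. Finite-sample exact tests for linear regressions with bounded dependent variables. *Journal of Econometrics* 177(1):75–84.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Suissa, S., and Shuster, J. J. 1985. Exact unconditional sample sizes for the 2×2 binomial trial. *Journal of the Royal Statistical Society, Series A* 148:317–327.

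Warner, S. L. 1965. Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60:63–69.

Waudby-Smith, I.; Wu, Z. S.; and Ramdas, A. 2023. Nonparametric extensions of randomized response for private confidence sets. In *ICML*. arXiv:2202.08728.

## Appendix

### Proof to Proposition 1

Let $\sigma^2=\mathbf{Var}[z]$. By (1), every bit has variance at least $(1-r^2)/4$, so $\sigma^2\ge(1-r^2)/(4N)$. The independent centered summands of $(z-p_\theta)/\sigma$ are bounded by $1/(N\sigma)\to0$. By Lindeberg's central limit theorem, their sum converges in law to a standard Normal.

By Chebyshev's inequality, $\hat p_A-\mathbf E[\hat p_A]$ and $\hat p_B-\mathbf E[\hat p_B]$ tend to $0$ in probability. The bit variances are bounded below, so $\hat\sigma/\sigma\to1$ in probability. Therefore

$$W=\frac{z-p_\theta}{\sigma}+c_\infty-\frac{c\,\hat\sigma}{\sigma}$$

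is asymptotically standard Normal. Its CDF converges uniformly, because $F$ is continuous. Rejection is the event $W>c_\infty-p_\theta/\sigma$, so

$$P(\theta)=1-F(c_\infty-p_\theta/\sigma)+o(1).$$

The second claim follows from $\sigma\le\bar\sigma$. For the first, note that $yF'(c_\infty-y)$ is bounded. Hence $\sup_{y\ge0}|F(c_\infty-y)-F(c_\infty-\rho y)|=O(|\ln\rho|)$, and we take $\rho=\sigma/\hat\sigma$. ∎

### Proof to Proposition 2

For $\alpha\ge1/2$, we have $c\le0$, so (8) is trivial and the proof of Theorem 1 applies. Assume $\alpha<1/2$, and put $L=\ln(1/\alpha)$ and $\ell=L-\ln2$.

Let $V$ be chi-squared with $\nu$ degrees of freedom. The Normal tail bound used for (8) gives

$$\alpha=\mathbf E\big[1-F(c\sqrt{V/\nu})\big]\le\tfrac12\mathbf E\big[e^{-c^2V/(2\nu)}\big]=\tfrac12(1+c^2/\nu)^{-\nu/2}.$$

So $c^2\le\nu(e^{2\ell/\nu}-1)$, and the right side decreases in $\nu$. Using $\nu\ge N-1$ and $\hat\sigma^2\le\tau^2N/(N-1)$, we obtain

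$$c^2\hat\sigma^2\le\tau^2N\big(e^{2\ell/(N-1)}-1\big).\tag{9}$$

*Case a).* The condition on $N$ rearranges to $2\ell/(N-1)\le2L/(N+L)$. The latter is at most $\ln(1+2L/N)$, since $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$. Thus (9) gives (8), and (3) follows as before.

*Case b).* Take $C=2^{12}$, which we do not optimize, and let $\delta=L/N\le p_\theta^2/C<\ln2$. Then $\ell/(N-1)\le\delta$ and $u\tau\le\sqrt\delta\le p_\theta/2$. From (9) and $e^{2\delta}-1\le2\delta e^{2\delta}$,

$$c\,\hat\sigma\le u\tau e^\delta\le u\tau+2\delta^{3/2}.$$

We absorb the extra term using the slack in $q(1-q)\le1/4$. Put $y=p_\theta-u\tau$, $\lambda=y/\tau^2$, and $s=\lambda/N$. Since $1/4\le N\tau^2\le1/2$, we have $p_\theta\le s\le4p_\theta<8$.

Consider a bit in a sample of size $N$, and let $a$ be its log-odds. By Taylor's formula, its centered contribution to $\varphi(-\lambda)$ is

$$\frac{s^2}8-\frac14\int_0^s(s-v)\tanh^2\Big(\frac{a\pm v}2\Big)\,dv,$$

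where the sign depends on the sample. On a subset of $[0,s/2]$ of length at least $s/4$, we have $|a\pm v|\ge s/8$. As $\tanh(s/16)\ge s/32$, the subtracted term is at least

$$\frac14\cdot\frac s4\cdot\frac s2\cdot\Big(\frac s{32}\Big)^2\ge2^{-15}p_\theta^4.$$

Hence $\varphi(-\lambda)\le\lambda^2\tau^2/2-2^{-15}Np_\theta^4$. Acceptance forces $p_\theta-z\ge y-2\delta^{3/2}$, so Markov's inequality gives

$$1-P(\theta)\le\exp\Big(-\frac{y^2}{2\tau^2}+2\lambda\delta^{3/2}-2^{-15}Np_\theta^4\Big).$$

Finally, $2\lambda\delta^{3/2}\le8C^{-3/2}Np_\theta^4=2^{-15}Np_\theta^4$. Therefore $1-P(\theta)\le e^{-y^2/(2\tau^2)}$, which is (3). ∎
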